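\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square,numbers]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{caution}{Caution}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vech}{vech}
\DeclareMathOperator{\vecop}{vec}
\newcommand{\hT}{\hat{\Theta}}
\newcommand{\ax}{\tilde{x}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Sym}{\mathcal{S}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title{A Short Proof of the Asymptotic Normality\\ of the Markowitz Portfolio}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pav's limit theorem for the sample Markowitz portfolio,
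$\hat\Sigma^{-1}\hat\mu$, jointly with its squared Sharpe ratio and the
precision matrix, is deduced from the ordinary central limit theorem and one
matrix product. \cite{pav} The product shows that, after stereographic
projection, the scaled estimation error lies within a constant times
$n^{-1/2}$ of a normalized sum of independent matrices. The bound holds for
every sample, singular ones included, so the proof needs no derivative, no
preliminary consistency result, and no probabilistic estimate of a remainder.
As in the original, four moments suffice. The covariance under Gaussian and
elliptical returns is computed in a few lines, and the constrained and
conditional versions of the theorem are recovered.
\end{abstract}

\section{Introduction}

When the returns of $p$ assets have mean $\mu$ and invertible covariance
$\Sigma$, a mean-variance investor holds some multiple of the Markowitz
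portfolio,
\begin{equation}
\nu_* = \Sigma^{-1}\mu ,
\end{equation}
whose squared Sharpe ratio is $\zeta_*^2=\mu^\top\Sigma^{-1}\mu$.
\cite{markowitz} Only a sample version of $\nu_*$ is available, and one wants
the law of its error.

For Gaussian returns, Britten-Jones obtained exact tests on the weights from a
regression, and Okhrin and Schmid studied their finite sample distribution.
\cite{bj,os} Pav observed that $\nu_*$, $\zeta_*^2$ and $\Sigma^{-1}$ can all
be read from the inverse of a single uncentered second moment matrix,
$\Theta$. His main theorem states that the inverse of its sample analogue,
$\hT$, is asymptotically normal whenever returns have four moments.
\cite[Theorem 2.5]{pav}

I know of three earlier routes to such a result. Pav applies the delta method,
quoting the derivative of the matrix inverse and transferring it to symmetric
matrices. The delta method is also used in later work on the precision matrix.
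\cite{dta} The shortest route is folklore, familiar from least squares. One
writes
\begin{equation}
\label{eq:resolvent}
\hT^{-1}-\Theta^{-1}=-\hT^{-1}(\hT-\Theta)\Theta^{-1},
\end{equation}
shows that $\hT\to\Theta$ in probability, passes to $\hT^{-1}\to\Theta^{-1}$
because the invertible matrices form an open set on which inversion is
continuous, and multiplies the limits by Slutsky's theorem. The third route,
used for finite sample results, bounds the linearization error explicitly on
an event where $\hT$ is close to $\Theta$. \cite{silin,krw} All three
\emph{localize}: they need $\hT$ to be near $\Theta$ with high probability,
and inversion to be well behaved there.

Here I show that the localization can be omitted. Measured in the chordal
distance, the linearization error is at most a constant times $n^{-1/2}$,
\emph{whatever the sample} (Lemma~\ref{lem:chord}). The central limit theorem
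is then the only limit theorem needed for asymptotic normality, and the
existence and consistency of $\hT^{-1}$ come out as consequences. The folklore
argument is already brief, so the saving over it is in ingredients rather than
in lines: its last three steps are replaced by the uniform continuity of
continuous functions on a sphere.

The pieces are classical. The product in Lemma~\ref{lem:chord} is a
rearrangement of Equation~\ref{eq:resolvent}, and amounts to Hua's identity
with denominators cleared. \cite{hua} Stewart used the chordal distance to
treat finite and infinite eigenvalues alike, and the gap metric does a similar
job for unbounded operators. \cite{stewart,kato} I have not seen them combined
to prove this theorem.

\section{The augmented second moment and its inverse}

Write $x$ for the vector of returns. Following Pav, put $\ax=[1,x^\top]^\top$
and $\Theta=\E[\ax\ax^\top]$. Block multiplication verifies that
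\begin{equation}
\label{eq:blocks}
\Theta=\begin{bmatrix}1&\mu^\top\\ \mu&\Sigma+\mu\mu^\top\end{bmatrix}
\quad\text{has inverse}\quad
\Theta^{-1}=\begin{bmatrix}1+\zeta_*^2&-\nu_*^\top\\
-\nu_*&\Sigma^{-1}\end{bmatrix}.
\end{equation}
From $n$ observations form $\hT=n^{-1}\sum_i\ax_i\ax_i^\top$. It has the same
block structure in terms of the sample mean and covariance (with divisor $n$),
so its inverse, when there is one, displays $\hat\zeta_*^2$, $\hat\nu_*$ and
$\hat\Sigma^{-1}$.

\subsection{Chordal distance}

Let $\Sym$ be the space of symmetric matrices of the size of $\Theta$, with
the Frobenius norm $\norm{\cdot}$.

\begin{definition}[Chordal distance]
Adjoin a point $\infty$ to $\Sym$. For $A,B\in\Sym$ put
\[
\chi(A,B)=\frac{\norm{A-B}}{\sqrt{1+\norm{A}^2}\sqrt{1+\norm{B}^2}},
\qquad
\chi(\infty,B)=\frac{1}{\sqrt{1+\norm{B}^2}}.
\]
\end{definition}

This is ordinary Euclidean distance after the stereographic projection
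$A\mapsto(A,1)/(1+\norm{A}^2)$, $\infty\mapsto(0,0)$, which carries
$\Sym\cup\{\infty\}$ onto a sphere in $\Sym\times\mathbb{R}$ and is a
homeomorphism of $\Sym$ onto its image.

By a \emph{test function} I mean a continuous $f:\Sym\to\mathbb{R}$ of compact
support, extended by $f(\infty)=0$. It is continuous on the sphere, which is
compact, and so it is uniformly continuous for $\chi$. Recall that, for random
elements of $\Sym$, convergence in distribution $X_n\rightsquigarrow X$ is
equivalent to $\E f(X_n)\to\E f(X)$ for all such $f$. \cite{kallenberg}

\begin{lemma}[Linearization of the inverse]
\label{lem:chord}
Let $\Theta$ be positive definite with largest eigenvalue $\theta$, let $\hT$
be any matrix in $\Sym$, and let $c>0$. Put
\[
\Delta=c\,(\hT^{-1}-\Theta^{-1}),\qquad
Z=c\,\Theta^{-1}(\Theta-\hT)\Theta^{-1},
\]
with $\Delta=\infty$ if $\hT$ is singular. Then
\[
\chi(\Delta,Z)\le\theta/c .
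\]
\end{lemma}
\begin{proof}
Note that $Z\Theta=c\,(I-\Theta^{-1}\hT)$. If $\hT$ is invertible, multiply
out:
\begin{equation}
\label{eq:product}
Z\Theta\Delta=c^2\bigl(\hT^{-1}-2\Theta^{-1}+\Theta^{-1}\hT\Theta^{-1}\bigr)
=c\,(\Delta-Z).
\end{equation}
Hence $\norm{\Delta-Z}\le(\theta/c)\norm{\Delta}\norm{Z}$, which gives the
bound. If instead $\hT v=0$ for some $v\ne0$, then $Z\Theta v=cv$. Hence
$\norm{Z}\ge c/\theta$, which gives it again.
\end{proof}

For nonzero scalars, Equation~\ref{eq:product} reads $1/Z-1/\Delta=\Theta/c$.
The reciprocals of the error and of its linearization differ by a small
constant that does not involve the data.

\subsection{Limit law of the Markowitz portfolio}

To state the theorem in Pav's notation, let $\vecop A$ list all entries of $A$
by columns, and $\vech A$ those on or below the diagonal. The elimination and
duplication matrices satisfy $L\vecop A=\vech A$ and $D\vech A=\vecop A$ for
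$A\in\Sym$. Put
\begin{equation}
\label{eq:H}
H=-L(\Theta^{-1}\otimes\Theta^{-1})D,
\quad\text{so that}\quad
H\vech A=-\vech(\Theta^{-1}A\Theta^{-1}).
\end{equation}

\begin{theorem}[Pav]
\label{thm:main}
Let $x_1,x_2,\ldots$ be i.i.d.\ with finite fourth moments and invertible
covariance, and let $\Omega=\Var(\vech(\ax\ax^\top))$. Then $\hT$ is
invertible with probability tending to one and, whatever value is given to
$\hT^{-1}$ otherwise,
\begin{equation}
\label{eq:main}
\sqrt n\,\vech(\hT^{-1}-\Theta^{-1})\rightsquigarrow\N(0,V),
\qquad V=H\Omega H^\top .
\end{equation}
A consistent covariance estimator $\hat\Omega$ may stand in for $\Omega$.
That is, $\hat V=H\hat\Omega H^\top$ tends to $V$ in probability, and
\begin{equation}
\label{eq:wald}
\sqrt n\,(T\hat VT^\top)^{-1/2}\,T\vech(\hT^{-1}-\Theta^{-1})
\rightsquigarrow\N(0,I)
\end{equation}
for each fixed matrix $T$ with $TVT^\top$ invertible. The same holds if the
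$H$ in $\hat V$ is computed from $\hT$.
\end{theorem}
\begin{proof}
Let $\Delta_n,Z_n$ be as in Lemma~\ref{lem:chord} with $c=\sqrt n$. By
Equation~\ref{eq:H},
\[
\vech Z_n=H\,\frac1{\sqrt n}\sum_{i=1}^n\vech(\ax_i\ax_i^\top-\Theta),
\]
so the central limit theorem gives $Z_n\rightsquigarrow G$, where
$\vech G\sim\N(0,V)$. For every sample, $\chi(\Delta_n,Z_n)\le\theta/\sqrt n$.
Thus, for any test function $f$, the difference $f(\Delta_n)-f(Z_n)$ tends to
zero uniformly over samples, and
\begin{equation}
\label{eq:test}
\E f(\Delta_n)\to\E f(G).
\end{equation}
Choosing $0\le f\le1$ with $\E f(G)$ arbitrarily near one shows that
$\Pr(\Delta_n\ne\infty)\to1$. So Equation~\ref{eq:test} is unaffected by the
value assigned on singular samples, and it proves Equation~\ref{eq:main}.

In particular $\hT^{-1}\to\Theta^{-1}$ in probability. Either version of
$\hat V$ is a polynomial in the entries of $\hat\Omega$ and $\hT^{-1}$, and so
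tends to $V$. Standardizing by Slutsky's theorem gives
Equation~\ref{eq:wald}.
\end{proof}

No rank condition on $\Omega$ was used. The matrix $T$ appears because
$\Omega$, and with it $V$, is singular: the first entry of $\ax\ax^\top$ is
constant.

The covariance can be written without Kronecker products. By
Equation~\ref{eq:H},
\begin{equation}
\label{eq:y}
V=\Var\bigl(\vech(yy^\top)\bigr),\qquad\text{where } y=\Theta^{-1}\ax .
\end{equation}
Jankov\'a and van de Geer express the variance of an estimated precision
matrix entry in this form. \cite[Theorem 1]{jvdg}

\begin{caution}
Two very large matrices are always close in the chordal distance.
Lemma~\ref{lem:chord} therefore gives no control of the moments of $\hT^{-1}$.
Like the original theorem, it concerns convergence in distribution.
\end{caution}

\section{Covariance under Gaussian and elliptical returns}

Suppose that $x=\mu+\Sigma^{1/2}z$, where the law of $z$ is invariant under
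orthogonal maps, $\E[zz^\top]=I$, and $\E z_1^4=3\kappa<\infty$. Gaussian
returns have $\kappa=1$. Pav finds $V$ by expanding all raw fourth moments of
$\ax$ to get $\Omega$, and then reducing $H\Omega H^\top$ with identities for
the commutation and elimination matrices. \cite[Theorem 3.6, Corollary
3.9]{pav} Starting from Equation~\ref{eq:y}, one needs only the standard
variance of a quadratic form in $z$, which is rederived below. \cite{muirhead}

Let $e_1$ be the first coordinate vector, and let $G$ be the Gaussian limit of
$\sqrt n(\hT^{-1}-\Theta^{-1})$. Its law is determined by the variances of
$\tr(AG)$ for $A\in\Sym$.

\begin{theorem}[Pav]
\label{thm:ell}
For elliptical returns, with $M=\Theta^{-1}-e_1e_1^\top$ and any $A\in\Sym$,
\begin{equation}
\label{eq:ell}
\Var\bigl(\tr(AG)\bigr)
=4\,e_1^\top AMAe_1+2\kappa\tr(AMAM)+(\kappa-1)\bigl(\tr(AM)\bigr)^2 .
\end{equation}
\end{theorem}
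\begin{proof}
By Equation~\ref{eq:y}, the left side is $\Var(y^\top Ay)$. Since
$\E\ax=\Theta e_1$ and $\E[yy^\top]=\Theta^{-1}$, the vector $y$ has mean
$e_1$ and covariance $M$. It is affine in $z$, so $y=e_1+Bz$ with $BB^\top=M$,
and
\[
y^\top Ay=A_{11}+2e_1^\top ABz+z^\top Cz,\qquad C=B^\top AB .
\]
The linear term has variance $4e_1^\top AMAe_1$. It is uncorrelated with the
quadratic term, because $z$ and $-z$ have the same law.

For $j\ne k$, the variable $(z_j+z_k)/\sqrt2$ is distributed as $z_1$. Expand
its fourth moment. The odd terms vanish by a change of sign, leaving
$3\kappa=(6\kappa+6\E[z_j^2z_k^2])/4$, so $\E[z_j^2z_k^2]=\kappa$. Rotating
$z$ to make $C$ diagonal now gives
\[
\Var(z^\top Cz)=2\kappa\tr(C^2)+(\kappa-1)(\tr C)^2 .
\]
Finally, $\tr C=\tr(AM)$ and $\tr(C^2)=\tr(AMAM)$.
\end{proof}

The matrix in Pav's Corollary 3.9 corresponds to the quadratic form
\[
(\kappa-1)\bigl[(\tr(AM))^2+2\tr(AMAM)\bigr]
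+2\bigl[\tr(A\Theta^{-1}A\Theta^{-1})-A_{11}^2\bigr],
\]
which becomes Equation~\ref{eq:ell} on substituting
$\Theta^{-1}=M+e_1e_1^\top$. The first column of $G$ gives the joint law in
his Corollary 3.10.

\begin{corollary}
For elliptical returns,
$\sqrt n\,(\hat\zeta_*^2-\zeta_*^2,\ \hat\nu_*-\nu_*)$ is asymptotically
normal with mean zero and covariance
\[
\begin{bmatrix}
4\zeta_*^2+(3\kappa-1)\zeta_*^4&\bigl(2+(3\kappa-1)\zeta_*^2\bigr)\nu_*^\top\\[2pt]
\bigl(2+(3\kappa-1)\zeta_*^2\bigr)\nu_*&
(1+\kappa\zeta_*^2)\Sigma^{-1}+(2\kappa-1)\nu_*\nu_*^\top
\end{bmatrix}.
\]
\end{corollary}
\begin{proof}
By Equation~\ref{eq:blocks}, the scaled error of
$s\hat\zeta_*^2+w^\top\hat\nu_*$ converges to $a^\top Ge_1$, where
$a=[s,-w^\top]^\top$. With $A=(ae_1^\top+e_1a^\top)/2$,
Equation~\ref{eq:ell} gives its variance as
\[
(a+se_1)^\top M(a+se_1)+\kappa\zeta_*^2\,a^\top Ma+(2\kappa-1)(a^\top Me_1)^2 .
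\]
Here $a^\top Me_1=s\zeta_*^2+w^\top\nu_*$ and
$a^\top Ma=s^2\zeta_*^2+2s\,w^\top\nu_*+w^\top\Sigma^{-1}w$. The first term is
the latter expression with $2s$ for $s$. Collect the powers of $s$.
\end{proof}

\section{Extensions}

Lemma~\ref{lem:chord} assumes nothing about where $\hT$ comes from, so the
variants below need no new estimate.

\subsection{Subspace and hedging constraints}

For a fixed matrix $J$ of full row rank, let
$\Pi=J^\top(J\Theta J^\top)^{-1}J$, and let $\hat\Pi$ be its sample analogue.
For suitable $J$, Pav reads the optimal portfolio in a subspace from $\Pi$,
and the optimal hedged portfolio from $\Theta^{-1}-\Pi$. The following
restates his Theorems 4.4 and 4.8.

\begin{theorem}[Pav]
\label{thm:hedge}
Under the assumptions of Theorem~\ref{thm:main}, with
$H_J=-L(\Pi\otimes\Pi)D$,
\begin{align*}
\sqrt n\,\vech(\hat\Pi-\Pi)&\rightsquigarrow\N\bigl(0,H_J\Omega H_J^\top\bigr),\\
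\sqrt n\,\vech\bigl((\hT^{-1}-\hat\Pi)-(\Theta^{-1}-\Pi)\bigr)
&\rightsquigarrow\N\bigl(0,(H-H_J)\Omega(H-H_J)^\top\bigr).
\end{align*}
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:chord} also to $J\Theta J^\top$ and $J\hT J^\top$,
obtaining $\Delta_n'$ and $Z_n'$. The pair $(Z_n,Z_n')$ is linear in
$\sqrt n(\hT-\Theta)$, so it has a Gaussian limit. The proof of
Theorem~\ref{thm:main}, with test functions on the product of the two spaces,
shows that $(\Delta_n,\Delta_n')$ has the same limit. It remains to note that
$J^\top\Delta_n'J=\sqrt n(\hat\Pi-\Pi)$, while
$\vech(J^\top Z_n'J)=H_J\sqrt n\,\vech(\hT-\Theta)$.
\end{proof}

\subsection{Conditional models}

Pav's models of conditional heteroskedasticity and conditional expectation
replace the leading $1$ of $\ax$ by a vector of features, and multiply the
whole vector by an observed weight. The proofs of Theorems~\ref{thm:main} and
\ref{thm:hedge} never use the leading $1$. They apply as written to any
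i.i.d.\ vectors $\ax_i$ with finite fourth moments and invertible second
moment, and so give his Theorems 4.10, 4.12 and 4.15.

\subsection{Dependent or heavy tailed returns}

A distance is symmetric, so limit laws pass through Lemma~\ref{lem:chord} in
both directions, and at any rate.

\begin{theorem}
Let $\hT_n$ and $W$ be random elements of $\Sym$, let $\Theta$ be positive
definite, and let $c_n\to\infty$. Then $c_n(\hT_n-\Theta)\rightsquigarrow W$
if and only if $\hT_n$ is invertible with probability tending to one and
\[
c_n(\hT_n^{-1}-\Theta^{-1})\rightsquigarrow-\Theta^{-1}W\Theta^{-1}.
\]
\end{theorem}
\begin{proof}
Take $c=c_n$ in Lemma~\ref{lem:chord}, and put $G=-\Theta^{-1}W\Theta^{-1}$.
The first condition says that $\E f(Z_n)\to\E f(G)$ for all test functions. As
in Theorem~\ref{thm:main}, the second says that $\E f(\Delta_n)\to\E f(G)$. By
the lemma, $\E f(\Delta_n)-\E f(Z_n)\to0$.
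\end{proof}

In particular, Theorem~\ref{thm:main} holds for autocorrelated returns
whenever $\hT$ satisfies a central limit theorem, with $\Omega$ the long run
covariance.

\section{Example}

Take one asset with returns $\pm1$, equally likely, and let $m$ be the sample
mean. Then $\Theta=I$, $\theta=1$, and for $|m|<1$,
\[
\hT=\begin{bmatrix}1&m\\ m&1\end{bmatrix},\quad
Z_n=\sqrt n\begin{bmatrix}0&-m\\ -m&0\end{bmatrix},\quad
\Delta_n=\frac{\sqrt n}{1-m^2}\begin{bmatrix}m^2&-m\\ -m&m^2\end{bmatrix}.
\]
When all but one of the returns agree, $\norm{\Delta_n-Z_n}$ is of order
$n^{3/2}$. So the Euclidean error is not uniformly small, which is why a proof
in that distance must set some samples aside. When all the returns agree,
which has probability $2^{1-n}$, the matrix $\hT$ is singular and
$\chi(\Delta_n,Z_n)=(1+2n)^{-1/2}$. Singular samples can thus occur at every
$n$, and the order $n^{-1/2}$ given by Lemma~\ref{lem:chord} cannot be
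improved.

\end{document}
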